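# A short proof of the consistency of thresholding for large time-varying covariance matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Dendramis, Giraitis and Kapetanios obtained spectral-norm rates for thresholded kernel estimates of large sparse covariance matrices that change over time. Their data are geometrically α-mixing with smoothly varying mean and covariance, and may be multiplied by a sparse, persistent, thin-tailed random matrix. More than four moments are required, and the bandwidth must be at least a suitable power of the dimension. We give a short proof of these rates, with the same thresholds and moment conditions. The only result quoted from the theory of dependent variables is Davydov's covariance inequality. A one-line recursion for an exponential capped at one replaces the Bernstein inequality for mixing sequences, and a second-moment bound replaces the exponential inequalities for randomly scaled sums. Two hypotheses are made precise: sparsity of the random matrix must cover its columns, and inversion needs a lower bound on the smallest eigenvalue. Examples show that the rates can fail otherwise.

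**Keywords:** large covariance matrix, thresholding, strong mixing, heavy tails, random scaling.

**JEL classification:** C13; C14; C22.

## 1 Introduction

This paper gives a short proof of the main result of Dendramis, Giraitis and Kapetanios (2020), henceforth DGK. Thresholding of a sparse covariance matrix was analysed for independent data by Bickel and Levina (2008), and for time series with deterministic change by Chen, Xu and Wu (2013). DGK allow the change to be stochastic. They observe $\mathbf y_k=\mathbf H_k\mathbf x_k$, where $\mathbf x_k$ is mixing and possibly heavy-tailed, and $\mathbf H_k$ is a persistent random matrix that may depend on $(\mathbf x_k)$ in any way. Their Theorem 4 gives the rate of estimation in this model. Their Theorems 1 and 2 give faster rates for stationary and for heteroscedastic data. We prove all three.

The only earlier proof that we know is that of DGK. It starts from the Bernstein inequality of Merlevède, Peligrad and Rio (2009), which rests on a Cantor-type blocking construction and a dyadic induction. That inequality is extended to unbounded variables, then to weighted sums, and then to sums with random weights. Thin and heavy tails are followed separately, and eleven lemmas are used in all.

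Two observations remove the need for this development. The first concerns dependence. Mixing controls covariances in terms of the size of the variables, and the exponential of a long sum is too large for this to be directly useful. To bound a probability, however, one may replace $e^x$ by $\min(e^x,1)$. The capped exponential obeys essentially the same one-step recursion as the ordinary one, and it is bounded. One covariance inequality per block then suffices, whatever the weights.

The second observation is that random scaling needs no exponential inequality of its own. We replace $\mathbf H_k$ by its value $\mathbf H_t$ at the date of estimation. The resulting error is smaller than the threshold by a factor $\sqrt{\log p}$, so Markov's inequality is enough to control it.

Several ingredients are classical. Blocking goes back to Bernstein (1927), and the removal of large summands to Fuk and Nagaev (1971). Lemma 8 of Merlevède, Peligrad and Rio (2009) factorizes the ordinary exponential over alternating blocks, for a range of its argument too short for our purpose. Deviation bounds of the type we need are known. Rio (2000, Chapter 6) obtains them by coupling, and related bounds are proved by Dedecker and Merlevède (2016) through martingale approximation and by Dedecker, Merlevède and Rio (2023) through a telescoping argument with a smooth test function. We have not seen the capped recursion used for this purpose. Freezing a slowly varying coefficient is the basic idea of local stationarity, see Dahlhaus (1997) and, for random coefficients, Giraitis, Kapetanios and Yates (2014). The passage from entrywise to spectral error is the standard argument of Bickel and Levina (2008), in the form given by Wainwright (2019, Section 6.5).

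Section 2 states the theorems and compares their hypotheses with those of DGK. Section 3 states the inequalities on which they rest, and Section 4 concludes. All proofs are in the Supplement that follows the references.

## 2 Thresholding Estimation

For a matrix or vector $A$, let $|A|_\infty$ be its largest absolute entry, $\|A\|$ its spectral norm, and $n(A)$ the largest number of non-zero entries in a row. For a random variable, $\|\xi\|_r$ is the $L^r$ norm. We write $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. Hard thresholding is the map
$$T_\lambda(A)=\big(a_{ij}I(|a_{ij}|>\lambda)\big).$$
The sample size $T$ and the dimension $p$ both tend to infinity. Constants $C$ may change from line to line. They do not depend on $T$, $p$, the bandwidth, the tuning parameter $\kappa$, or any time or coordinate index.

**Assumption M.** The $p$-variate process $\mathbf x_k=(x_{1k},\dots,x_{pk})'$ has the following properties.

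(i) Its α-mixing coefficients satisfy, for some $0<\phi<1$,
$$\alpha_m:=\sup_j\alpha\big(\sigma(\mathbf x_k:k\le j),\,\sigma(\mathbf x_k:k\ge j+m)\big)\le C\phi^m,\qquad m\ge1,\tag{1}$$
where $\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|$.

(ii) The entries of $\boldsymbol\mu_k=E\mathbf x_k$ and $\Sigma_k^{(x)}=\operatorname{var}(\mathbf x_k)$ are uniformly bounded, and
$$|\boldsymbol\mu_k-\boldsymbol\mu_s|_\infty+|\Sigma_k^{(x)}-\Sigma_s^{(x)}|_\infty\le C\,\frac{|k-s|}{k\vee s},\qquad 1\le k,s\le T.\tag{2}$$

An array of random variables belongs to $\mathcal E(\gamma)$ if, for some $a>0$, all its members satisfy $E\exp(a|\xi|^\gamma)\le C$. It belongs to $\mathcal H(\theta)$ if they all satisfy $E|\xi|^\theta\le C$. The tails determine an exponent $\varepsilon$, which limits the growth of $p$.

**Assumption D.** One of the following holds.

(i) $(x_{ik})\in\mathcal E(\gamma)$ for some $\gamma>0$, and $\varepsilon>0$.

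(ii) $(x_{ik})\in\mathcal H(\theta)$ for some $\theta>4$, and $\varepsilon>8/(\theta-4)$.

Case (i) implies case (ii) with any $\theta>4+8/\varepsilon$. The proofs therefore treat only case (ii).

Each theorem specifies an estimate $\widehat\Sigma$, a target $\Sigma$, a sparsity parameter $n_p$ and a threshold $\lambda$, and asserts that
$$\|T_\lambda(\widehat\Sigma)-\Sigma\|=O_P(n_p\lambda),\tag{3}$$
$$\|T_\lambda(\widehat\Sigma)^{-1}-\Sigma^{-1}\|=O_P(n_p\lambda)\quad\text{if } n_p\lambda=o(1)\text{ and }\operatorname{eig}_{\min}(\Sigma)\ge c>0.\tag{4}$$
Here $\operatorname{eig}_{\min}$ is the smallest eigenvalue. Below, $c_0>0$ and $\delta>0$ are fixed.

**Thresholding under stationarity.** Let $\widehat\Sigma$ be the ordinary centred sample covariance matrix of $\mathbf y_1,\dots,\mathbf y_T$, with divisor $T$.

**Theorem 1** *Let $\mathbf y_k=\mathbf x_k$ be stationary, let Assumptions M and D hold, and let $T\ge c_0p^\varepsilon$. For all sufficiently large $\kappa$, (3) and (4) hold with $\Sigma=\operatorname{var}(\mathbf y_1)$, $n_p=n(\Sigma)$ and*
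$$\lambda=\kappa\sqrt{(\log p)/T}.$$

**Thresholding under heteroscedasticity.** Let the kernel $K$ be bounded away from zero on some interval of positive length, and suppose that
$$0\le K(x)\le C(1+x)^{-\beta},\qquad x\ge0,\quad\text{for some }\beta>2.\tag{5}$$
The date $t$ and the bandwidth $H$ satisfy
$$\delta T\le t\le T,\qquad c_0p^\varepsilon\le H=o(T).\tag{6}$$
Define
$$w_k=\frac{K(|k-t|/H)}{\sum_{s=1}^TK(|s-t|/H)},\qquad \bar{\mathbf y}=\sum_{k=1}^Tw_k\mathbf y_k,\qquad \widehat\Sigma_t=\sum_{k=1}^Tw_k\mathbf y_k\mathbf y_k'-\bar{\mathbf y}\bar{\mathbf y}'.\tag{7}$$

**Theorem 2** *Let $\mathbf y_k=\mathbf x_k$, and let Assumptions M and D, (5) and (6) hold. For all sufficiently large $\kappa$, (3) and (4) hold for the estimate $\widehat\Sigma_t$ of $\Sigma_t=\operatorname{var}(\mathbf y_t)$, with $n_p=n(\Sigma_t)$ and*
$$\lambda=\kappa\sqrt{\log p}\,\max\big(H^{-1/2},H/T\big).$$
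*This threshold is smallest at $H=T^{2/3}$, where it equals $\kappa\sqrt{\log p}\;T^{-1/3}$.*

**Thresholding under random scaling.** Now let
$$\mathbf y_k=\mathbf H_k\mathbf x_k,\qquad \Sigma_t=\mathbf H_t\Sigma_t^{(x)}\mathbf H_t',\tag{8}$$
where $\mathbf H_k=(h_{ij,k})$ is a random $p\times p$ matrix. Its dependence on $(\mathbf x_k)$ is arbitrary.

**Assumption H.** There is a constant $n_H$ with $n(\mathbf H_k)\le n_H$ for all $k$. Moreover,
$$|h_{ij,k}-h_{ij,s}|\le\Big(\frac{|k-s|}{k\vee s}\Big)^{1/2}h_{ij,ks},\qquad 1\le k,s\le T,\tag{9}$$
where the arrays $(h_{ij,k})$ and $(h_{ij,ks})$ belong to $\mathcal E(\alpha)$ for some $\alpha>0$.

The positions of the non-zero entries of $\mathbf H_k$ may be random and may change with $k$. The next result is Theorem 4 of DGK.

**Theorem 3** *Let (8), Assumptions M, D and H, (5) and (6) hold. Put*
$$\lambda=\kappa(\log p)^\nu\max\big(H^{-1/2},(H/T)^{1/2}\big),\qquad \nu=\frac{\alpha+4}{2\alpha}.$$
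*For all sufficiently large $\kappa$,*
$$P\Big(\|T_\lambda(\widehat\Sigma_t)-\Sigma_t\|\le2\lambda\,n(\Sigma_t)\Big)\to1,\tag{10}$$
*and (3) and (4) hold for any $n_p$ such that $n(\Sigma_t)=O_P(n_p)$. In particular, they hold with $n_p=n(\Sigma_t^{(x)})$ when the columns of $\mathbf H_t$, like its rows, have at most $n_H$ non-zero entries.*

*The threshold is smallest at $H=T^{1/2}$, where it equals $\kappa(\log p)^\nu T^{-1/4}$.*

The thresholds, the rates and the range of $\varepsilon$ are those of DGK. Conditions (5) and (6) are weaker than theirs: they require $\beta>3$, a bound on the derivative of $K$, and a logarithmic gap between $H$ and $T$.

Two of their hypotheses have to be read in the sense in which their proof uses them. They define sparsity by rows, but their Lemma B1 needs sparsity of the target $\Sigma_t$, which involves the columns of $\mathbf H_t$. They also write $\|\Sigma\|\ge c$ in (4), but use $\|\Sigma^{-1}\|\le1/c$. The literal readings give false statements.

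**Example 4** a) Let $\mathbf x_k$ be i.i.d. $N(0,I_p)$, and let every row of every $\mathbf H_k$ be $(1,0,\dots,0)$. Then $n(\mathbf H_k)=n(\Sigma_k^{(x)})=1$. Take $K=I_{[0,1]}$, $H=p$ and $t=T=p^2$. All entries of $\Sigma_t$ equal one, and all entries of $\widehat\Sigma_t$ equal the sample variance $\hat\sigma$ of $p+1$ standard normal variables. With probability tending to one, the error in (3) is $p|\hat\sigma-1|$. This is of order $\sqrt p$, although $\lambda\to0$.

b) In Theorem 1, take $p=T$ and i.i.d. centred normal data with $\Sigma=\operatorname{diag}(1,\dots,1,T^{-1})$. Then $\|\Sigma\|=1$. With probability tending to one, every sample variance is at most twice its population value. By the Cauchy–Schwarz inequality, the entries in the last row of $\widehat\Sigma$ are then at most $2T^{-1/2}<\lambda$ in absolute value. Hence $T_\lambda(\widehat\Sigma)$ is singular.

## 3 Exponential and moment inequalities

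We use the covariance inequality of Davydov (1968), see also Doukhan (1994, Section 1.2.2). If $r_1,r_2\in(1,\infty]$ and $1/r_1+1/r_2<1$, then
$$|\operatorname{cov}(X,Y)|\le12\,\alpha\big(\sigma(X),\sigma(Y)\big)^{1-1/r_1-1/r_2}\|X\|_{r_1}\|Y\|_{r_2}.\tag{11}$$

### 3.1 An exponential inequality for separated variables

**Lemma 1** *Let $Y_1,\dots,Y_N$ have zero means and finite moments of order $q>2$. Suppose that $\alpha(\sigma(Y_1,\dots,Y_{j-1}),\sigma(Y_j))\le\bar\alpha$ for all $j$, and put $V=\sum_jEY_j^2$. Then, for $b>0$,*
$$P\Big(\sum_jY_j\ge b\Big)\le\sum_jP(Y_j>1)+e^V\Big(e^{-b}+12\,\bar\alpha^{1-2/q}\sum_j\|Y_j+Y_j^2\|_{q/2}\Big).$$

### 3.2 An inequality for weighted variables

Applied to block sums, Lemma 1 gives a probability small enough for a union bound over the entries of a $p\times p$ matrix.

**Lemma 2** *Let $\xi_1,\dots,\xi_T$ have zero means, satisfy the mixing bound (1), and belong to $\mathcal H(q)$ with $q>2$. Let the non-random weights $v_k$ satisfy $0\le v_k\le C/H$ and $\sum_kv_k\le1$. Suppose that $H\ge c_0p^\varepsilon$ and $\varepsilon(q/2-1)>2$. Then there is a constant $A$ such that, as $p\to\infty$,*
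$$P\Big(\Big|\sum_kv_k\xi_k\Big|\ge A\sqrt{(\log p)/H}\Big)=o(p^{-2}).$$
*Both $A$ and the $o(p^{-2})$ bound depend only on the constants in the assumptions.*

In all applications $q=\theta/2$. The condition on $\varepsilon$ is then exactly that of Assumption D(ii).

### 3.3 A moment inequality with random scaling

**Lemma 3** *Under the assumptions of Theorem 3, put*
$$L=(\log p)^{1/\alpha},\qquad \mathbf r_k=(\mathbf H_k-\mathbf H_t)\mathbf x_k,\qquad R=\max_{i\le p}\Big(\sum_kw_kr_{ik}^2\Big)^{1/2}.$$
*Then $ER^2\le CL^2H/T$ for all large $T$.*

## 4 Conclusion

The thresholding rates of DGK follow from a covariance inequality, a recursion for a capped exponential, and a second-moment bound for the effect of freezing the scale. One argument serves for both thin and heavy tails. The exponential inequalities in Section 4 of DGK hold at all levels of deviation and have other uses. We have not reproved them, because the thresholding theorems do not need them.

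# Supplement

Section A proves Lemmas 1–3 and Section B proves Theorems 1–3. Section C records elementary bounds for the kernel weights and for maxima. Throughout, $T$ and $p$ are sufficiently large.

## A. Exponential and moment inequalities. Proofs

**Proof of Lemma 1.** For $0\le j\le N$, set
$$U_j=\exp\Big(\sum_{i\le j}(Y_i\wedge1)-b\Big),\qquad W_j=U_j\wedge1,\qquad G_j=U_jI(U_j<1).$$
Then $0\le G_j\le W_j\le1$, and
$$W_j\le W_{j-1}+G_{j-1}(Y_j+Y_j^2).\tag{A.1}$$
Indeed, if $U_{j-1}\ge1$, the right side equals one. If $U_{j-1}<1$, it equals $U_{j-1}(1+Y_j+Y_j^2)$. This is at least $U_j$, because $e^{y\wedge1}\le1+y+y^2$ for every real $y$.

Take expectations in (A.1), and apply (11) to $G_{j-1}$ and $Y_j+Y_j^2$ with exponents $\infty$ and $q/2$. Since $EY_j=0$ and $EG_{j-1}\le EW_{j-1}$,
$$EW_j\le(1+EY_j^2)\,EW_{j-1}+e_j,\qquad e_j=12\,\bar\alpha^{1-2/q}\|Y_j+Y_j^2\|_{q/2}.$$
Iterating from $W_0=e^{-b}$ gives $EW_N\le e^V(e^{-b}+\sum_je_j)$. If $\sum_jY_j\ge b$, then either some $Y_j$ exceeds one or $W_N=1$. The lemma follows. $\square$

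**Proof of Lemma 2.** Put $u=\sqrt{H\log p}$, $m=\lceil\log^2H\rceil$ and $\rho=\phi^{1-2/q}$. Divide $1,\dots,T$ into consecutive blocks of length $m$, the last possibly shorter. Let $Y_1,Y_2,\dots$ be the sums of $uv_k\xi_k$ over the odd-numbered blocks. Lemma 1 applies to them with $\bar\alpha=C\phi^m$.

By (11), $|\operatorname{cov}(\xi_k,\xi_s)|\le C\rho^{|k-s|}$. Hence, for a constant $C_1$,
$$V\le Cu^2\sum_{k,s}v_kv_s\rho^{|k-s|}\le C_1u^2/H=C_1\log p.$$
By the Markov and Hölder inequalities,
$$\sum_jP(Y_j>1)\le\sum_jE|Y_j|^q\le Cm^{q-1}u^q\sum_kv_k^q\le Cm^{q-1}(\log p)^{q/2}H^{1-q/2}=o(p^{-2}).$$
The last step uses $p^2\le CH^{2/\varepsilon}$ and $2/\varepsilon<q/2-1$. Finally, $\sum_j\|Y_j\|_q\le Cu$, and so $\sum_j\|Y_j+Y_j^2\|_{q/2}\le Cu^2$.

With $b=(C_1+3)\log p$, Lemma 1 gives
$$P\Big(\sum_jY_j\ge b\Big)\le o(p^{-2})+p^{-3}+Cp^{C_1}u^2\rho^m=o(p^{-2}),$$
because $\rho^m$ decreases faster than every power of $H$. The same bound holds for the even-numbered blocks, and with $-\xi_k$ in place of $\xi_k$. Thus $P(u|\sum_kv_k\xi_k|\ge2b)=o(p^{-2})$, which is the claim with $A=2(C_1+3)$. $\square$

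**Proof of Lemma 3.** Let $q=\theta/2$ and $\ell=\lceil H^{2/3}\rceil\le H$. Divide $1,\dots,T$ into consecutive blocks $B$ of length $\ell$, the last possibly shorter. Let $s_B$ be the first point of $B$, and put
$$\bar w_B=\max_{k\in B}w_k,\qquad X_{jB}=\ell^{-1}\sum_{k\in B}x_{jk}^2,\qquad Z_B=\max_{j\le p}X_{jB},\qquad D_{k,s}=|\mathbf H_k-\mathbf H_s|_\infty^2.$$
For $k\in B$, write
$$\mathbf r_k=(\mathbf H_k-\mathbf H_{s_B})\mathbf x_k+(\mathbf H_{s_B}-\mathbf H_t)\mathbf x_k.$$
Both matrices have at most $2n_H$ non-zero entries per row, and the second is the same for all $k\in B$. The Cauchy–Schwarz inequality, applied in each row, gives
$$R^2\le C\sum_B\sum_{k\in B}w_kD_{k,s_B}|\mathbf x_k|_\infty^2+C\sum_B\ell\,\bar w_BD_{s_B,t}Z_B.\tag{A.2}$$

We bound the random factors. By (9) and (C.4), for each fixed $r\in[1,\infty)$,
$$\|D_{k,s}\|_r\le C_rL^2\,|k-s|/(k\vee s).$$
Since $p^2\le CH^{2/\varepsilon}\le CH^{q/2}$,
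$$\big\||\mathbf x_k|_\infty^2\big\|_q\le Cp^{1/q}\le CH^{1/4}.$$
Next apply Lemma 2 with $\xi_k=x_{jk}^2-Ex_{jk}^2$ and $v_k=H^{-1}I(k\in B)$. As $A\sqrt{H\log p}\le\ell$, there is a constant $C_2$ such that $P(X_{jB}>C_2)\le p^{-2}$ for all $j$ and $B$. Also $\|X_{jB}\|_q\le C$. By the Cauchy–Schwarz inequality,
$$EZ_B^{q/2}\le C_2^{q/2}+\sum_{j=1}^p\big(EX_{jB}^q\big)^{1/2}P(X_{jB}>C_2)^{1/2}\le C.$$

Since $q/2>1$, Hölder's inequality applies to every product in (A.2), whatever the dependence between its factors. Using $t\ge\delta T$, (C.2) and (C.3), we obtain
$$ER^2\le CL^2\Big(\ell H^{1/4}\sum_k\frac{w_k}{k}+\frac1T\sum_B\ell\,\bar w_B|s_B-t|\Big)\le CL^2\,\frac{H^{11/12}\log H+H}{T}\le CL^2\frac HT.\qquad\square$$

## B. Proofs of Theorems 1–3

**Lemma B1** *Let $\widehat S$ and $S$ be symmetric matrices with $|\widehat S-S|_\infty\le\lambda$. Then*
$$\|T_\lambda(\widehat S)-S\|\le2\lambda\,n(S).$$
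*If also $\operatorname{eig}_{\min}(S)\ge c>0$ and $4\lambda\,n(S)\le c$, then $\|T_\lambda(\widehat S)^{-1}-S^{-1}\|\le4c^{-2}\lambda\,n(S)$.*

**Proof.** The matrix $T_\lambda(\widehat S)-S$ vanishes wherever $S$ does, and its other entries are at most $2\lambda$ in absolute value. The spectral norm of a symmetric matrix is at most its largest absolute row sum, which proves the first claim. Under the further conditions, $\operatorname{eig}_{\min}(T_\lambda(\widehat S))\ge c/2$. The second claim follows from $M^{-1}-S^{-1}=M^{-1}(S-M)S^{-1}$ with $M=T_\lambda(\widehat S)$. $\square$

For each theorem it is therefore enough to show that
$$P\big(|\widehat\Sigma-\Sigma|_\infty\le\lambda\big)\to1.\tag{B.1}$$
The statements on the smallest threshold follow by equating the two terms in the maximum, one of which decreases in $H$ while the other increases.

**Proof of Theorems 1 and 2.** Consider Theorem 2 first. Let $\widehat\Sigma_t^{(x)}$ be the estimate (7) computed from $(\mathbf x_k)$, and put
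$$\Delta=\sqrt{(\log p)/H}+H/T,$$
which tends to zero by (6). Let $(z_k)$ be any of the $p+p^2$ sequences $(x_{ik})$ and $(x_{ik}x_{jk})$. It satisfies (1) and belongs to $\mathcal H(\theta/2)$. Assumption M(ii) and $t\ge\delta T$ give $|Ez_k-Ez_t|\le C|k-t|/T$. Hence, by (C.1),
$$\Big|\sum_kw_kz_k-Ez_t\Big|\le\Big|\sum_kw_k(z_k-Ez_k)\Big|+CH/T.$$
By Lemma 2 with $v_k=w_k$ and a union bound, with probability tending to one the right side is at most $C\Delta$ for all these sequences. The means are bounded, so on the same event
$$|\widehat\Sigma_t^{(x)}-\Sigma_t^{(x)}|_\infty\le C\Delta.\tag{B.2}$$
In Theorem 2 we have $\Delta\le2\lambda/\kappa$, and (B.1) follows for large $\kappa$.

For Theorem 1, use the same argument with $w_k=1/T$ and $H=T$. Now $Ez_k=Ez_t$, so the term $H/T$ is absent, and (B.2) holds with $\Delta=\sqrt{(\log p)/T}=\lambda/\kappa$. $\square$

**Proof of Theorem 3.** Put $F=\mathbf H_t\widehat\Sigma_t^{(x)}\mathbf H_t'$. For any matrix $M$,
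$$|\mathbf H_tM\mathbf H_t'|_\infty\le n_H^2|\mathbf H_t|_\infty^2|M|_\infty.$$
By (C.4), $|\mathbf H_t|_\infty\le CL$ with probability tending to one. Together with (B.2), this gives, with probability tending to one,
$$|F-\Sigma_t|_\infty\le CL^2\Delta,\qquad |F|_\infty\le CL^2.\tag{B.3}$$

Fix the sample, and regard $k$ as a random index with distribution $(w_k)$. Then $\widehat\Sigma_t$ is the covariance matrix of $\mathbf y_k=\mathbf H_t\mathbf x_k+\mathbf r_k$, and $F$ is that of $\mathbf H_t\mathbf x_k$. Every coordinate of $\mathbf r_k$ has variance at most $R^2$. By the Cauchy–Schwarz inequality, (B.3) and Lemma 3,
$$|\widehat\Sigma_t-F|_\infty\le2|F|_\infty^{1/2}R+R^2=O_P\big(L^2\sqrt{H/T}\big).\tag{B.4}$$

Since $\nu=2/\alpha+1/2$, the threshold is
$$\lambda=\kappa L^2\sqrt{\log p}\,\max\big(H^{-1/2},(H/T)^{1/2}\big).$$
The first bound in (B.3) is therefore at most $\lambda/2$ for large $\kappa$. The bound (B.4) is $O_P(\lambda/\sqrt{\log p})=o_P(\lambda)$. This proves (B.1), and Lemma B1 yields (10), (3) and (4).

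Finally, $n(M_1M_2)\le n(M_1)n(M_2)$ for any two matrices. If $n(\mathbf H_t')\le n_H$, it follows that $n(\Sigma_t)\le n_H^2\,n(\Sigma_t^{(x)})$, so $n_p=n(\Sigma_t^{(x)})$ is admissible. $\square$

## C. Auxiliary results

**Kernel weights.** Let $K$ be bounded away from zero on $[a_1,a_2]$, where $0\le a_1<a_2$. By (6), all integers $k$ with $a_1H\le t-k\le a_2H$ lie in the sample. The denominator of $w_k$ is thus at least $H/C$. By (5), and since $\beta>2$,
$$w_k\le g_k:=\frac CH\Big(1+\frac{|k-t|}{H}\Big)^{-\beta},\qquad \sum_{k\in\mathbb Z}g_k\,(H+|k-t|)\le CH.\tag{C.1}$$
For $k<t/2$ we have $g_k\le CH/T^2$. As $(\log x)/x$ decreases for $x\ge3$,
$$\sum_{k=1}^T\frac{w_k}{k}\le\frac2t+\frac{CH\log T}{T^2}\le\frac{C\log H}{T}.\tag{C.2}$$
Consider the blocks in the proof of Lemma 3. Since $\ell\le H$, the quantity $H+|k-t|$ varies by at most a factor of two over $s_B\le k<s_B+\ell$. Hence $\bar w_B|s_B-t|\le Cg_k(H+|k-t|)$ for each of these $\ell$ integers. Summing and using (C.1),
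$$\sum_B\ell\,\bar w_B|s_B-t|\le CH.\tag{C.3}$$

**Maxima.** Let $\eta$ be the largest absolute value of $p^2$ members of an array in $\mathcal E(\alpha)$, and let $L=(\log p)^{1/\alpha}$. Markov's inequality and a union bound give $P(\eta>\zeta L)\le Cp^{2-a\zeta^\alpha}$. When $a\zeta^\alpha>2$, this tends to zero as $p\to\infty$ and is at most $C2^{2-a\zeta^\alpha}$. Fixing one such $\zeta$ for the first claim below, and integrating the tail for the second, we obtain
$$P(\eta\le CL)\to1,\qquad \|\eta\|_r\le C_rL\quad(1\le r<\infty).\tag{C.4}$$
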